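# The Acyclic Subdigraph Polytope Has No Compact Formulation in the Projective Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** For planar digraphs, the *acyclic subdigraph polytope* is described by the dicycle inequalities and has a linear formulation of polynomial size. In the projective plane the *Möbius ladder* inequalities appear. These are known to be disjunctive cuts of a simple kind, which suggests that a few disjunctions might suffice on this surface too.

It is shown that they do not. There are projective-planar digraphs with at most $n$ vertices and maximum degree three whose acyclic subdigraph polytope requires linear and semidefinite formulations of size $2^{\Omega(\sqrt n)}$. The exponent is best possible up to a logarithmic factor. The main step is the same lower bound for the *matching* polytopes of certain graphs which do not contain two vertex-disjoint odd cycles.

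The inequalities responsible are $\{0,\frac12\}$-cuts which can be separated in polynomial time. They are not all implied by any family of disjunctions, or any conflict graph, which has polynomial size and is fixed before the point to be separated is known.

**Keywords:** integer programming, disjunctive cuts, extended formulations, acyclic subdigraph problem, matching problem

## 1. Introduction

The *Acyclic Subdigraph Problem* (ASP) asks for a maximum weight set of arcs containing no directed cycle. It is equivalent to the minimum feedback arc set problem and is $\mathcal{NP}$-hard. For planar digraphs, however, the theorem of Lucchesi and Younger (1978) implies that the dicycle inequalities and the bounds describe the integer polytope completely (Grötschel et al., 1985). This yields a *compact formulation*: a linear system of polynomial size, possibly with auxiliary variables, which projects onto the polytope. Barahona et al. (1994) extended the description to digraphs with no $K_{3,3}$ minor.

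The simplest surface on which the description fails is the projective plane, where the *Möbius ladder* inequalities of Grötschel et al. (1985) are needed. Letchford (2001) showed that, when a ladder consists of a ring of dicycles, its inequality follows from a single two-term disjunction. He obtained similar results for five other problems and asked for an analytical comparison with the $\{0,\frac12\}$-cuts of Caprara and Fischetti (1996) and the conflict graphs of Borndörfer and Weismantel (2000). He also observed that a derivation of the blossom inequalities from polynomially many disjunctions would give a compact formulation of the matching polytope.

For complete graphs, such a formulation was ruled out by Rothvoss (2017), and a recent preprint extends this to semidefinite formulations (OpenAI, 2026). These results do not settle what happens on a fixed surface. Indeed, the *perfect* matching polytope has a compact formulation for graphs of bounded genus (Barahona, 1993; Gerards, 1991). Lower bounds for embedded graphs are usually obtained by replacing each crossing with a gadget (e.g., Avis and Tiwary, 2015), and for perfect matchings no such gadget exists (Gurjar et al., 2011).

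The main result of this paper is that the ASP has no compact formulation, linear or semidefinite, on the projective plane or on any other non-orientable surface. In the worst case the size must be $2^{\Omega(\sqrt n)}$. As far as we know, this is the first superpolynomial lower bound for the ASP on any fixed surface. It holds for every relaxation which implies a natural two-dimensional version of the Möbius ladder inequalities.

On the way we prove the same bound for matchings in certain graphs without two disjoint odd cycles. All subdeterminants of the incidence matrix of such a graph lie in $\{0,\pm1,\pm2\}$, and its *stable set* polytope has a formulation of size $O(n^2)$ (Conforti et al., 2022). Integer programs with small subdeterminants and no compact linear formulation were already known (Cevallos et al., 2018), but they are not matching problems of this kind.

The paper is organized as follows. Section 2 contains definitions. Section 3 proves the lower bound, first for a parity problem and then for the matching, acyclic subdigraph and linear ordering problems. The principal new ingredient is Lemma 2, which takes the place of a crossing gadget. Section 4 compares the three separation techniques, and Section 5 lists what remains open.

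## 2. Notation and definitions

For a vector $x$ and an index set $F$, we write $x(F)=\sum_{e\in F}x_e$. For a vertex set $U$, $\delta(U)$ denotes the set of edges with exactly one end in $U$, and $E(U)$ the set with both ends in $U$. We abbreviate "real symmetric positive semidefinite" to *psd*. The norm of a matrix is always the Frobenius norm.

A *semidefinite formulation* of *size* $r$ for a convex set $K$ consists of linear equations, together with the requirement that an $r\times r$ matrix be psd. The matrix depends affinely on the original variables and on auxiliary ones, and the solution set must project onto $K$. A *linear formulation* with $r$ inequalities is the diagonal case.

We use the following standard result (Yannakakis, 1991; Gouveia et al., 2013; for this form, Braun et al., 2019).

**Proposition 1.** *Let $K$ have a semidefinite formulation of size $r$. If the points $x^i$ lie in $K$ and the inequalities $a^jx\le b_j$ are valid for $K$, then there are psd matrices $A_i,B_j$ of order $r+1$ with $\operatorname{tr}(A_iB_j)=b_j-a^jx^i$ for all $i,j$.*

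For a digraph $D=(V,A)$, define:

- $P(D):=\{x\in[0,1]^A: x(C)\le |C|-1 \text{ for all dicycles } C\}$;
- $P_I(D)$, the convex hull of the integer points of $P(D)$, called the *acyclic subdigraph polytope*.

The dicycle inequalities say that every dicycle has length at least one under the lengths $1-x_a$. Hence shortest path variables give a compact linear formulation of $P(D)$.

Now let $D$ be embedded in a surface. A *directed face* is a face which is a disc bounded by a dicycle. For a set $\mathcal C$ of directed faces with $|\mathcal C|$ odd, let $A(\mathcal C)$ be the set of arcs on their boundaries. No arc lies on more than two faces, so at least $(|\mathcal C|+1)/2$ arcs must be removed to destroy these dicycles. Thus the *Möbius wall inequality*

$$x(A(\mathcal C))\le |A(\mathcal C)|-\frac{|\mathcal C|+1}{2}\tag{1}$$

is valid for $P_I(D)$. It is a $\{0,\frac12\}$-cut derived from dicycle inequalities and upper bounds. When the faces form a ring in which only consecutive faces meet, each time in a dipath, it is a Möbius ladder inequality.

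We view the projective plane as a square in which antipodal boundary points are identified, and call the boundary the *seam*. A closed curve is one-sided if and only if it crosses the seam an odd number of times. Any two one-sided curves meet.

A *network* is a loopless multigraph without isolated vertices, embedded in the projective plane with its vertices off the seam, whose edges are of two kinds:

- an *ordinary* edge avoids the seam, and has one tail and one head;
- a *twisted* edge crosses the seam once, and both of its ends are tails.

For an edge $e$ at a vertex $v$, let $\varepsilon_{v,e}$ be $1$ if $v$ is a tail of $e$ and $-1$ if it is the head. A *flow* is an integer vector $f$ indexed by the edges, with entries of either sign. Its *divergence* at $v$ is $\operatorname{div}f(v):=\sum_{e\in\delta(v)}\varepsilon_{v,e}f(e)$.

## 3. Analysis of particular problems

### 3.1. A parity problem

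This subsection provides a partially specified matrix with no small psd factorization. The method is not claimed as new. The functional in Lemma 1 is that of Grigoriev (2001). Testing a factorization against such a functional is due to Lee et al. (2015), and Göös et al. (2018) used parity systems to bound linear formulations. Exponential bounds were obtained by smoothing the factors in OpenAI (2026), to which our argument is closest in spirit, and in Kothari and Lin (2026) and Pelleriti and Pokutta (2026). We give a full proof because we need a particular encoding, related to the $\ell_\infty$ gap problem studied by Bar-Yossef et al. (2004).

For every large $N$ there is an 8-regular graph $X_0$ on $\{1,\dots,N\}$ with $|\delta(W)|\ge|W|$ whenever $|W|\le N/2$ (Bollobás, 1988). Add four loops at each vertex to obtain a graph $X$ with $m=8N$ edges. Put $b_1=7$ and $b_v=8$ for $v>1$.

For $z\in\{0,1\}^m$, let $d_z(v)$ be the degree of $v$ in the subgraph selected by $z$, with loops counted twice. Define

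$$\varphi(z):=\sum_{v=1}^N|d_z(v)-b_v|-1 .$$

Since $\sum_v b_v$ is odd, $\varphi$ is non-negative. For a set $F$ of edges, let $\chi_F(z):=(-1)^{z(F)}$.

**Lemma 1.** *There is a linear functional $\mathcal L$ on the real functions on $\{0,1\}^m$ such that:*

*(a) $\mathcal L(\varphi)=-1$;*

*(b) $\mathcal L(\psi^2)\ge0$ for every polynomial $\psi$ of degree at most $m/640$;*

*(c) $|\mathcal L(\psi)|\le 2^m\max|\psi|$ for every $\psi$.*

**Proof:** Consider first the functions of the $4N$ variables belonging to $X_0$. Put $\mathcal L_0(\chi_F):=(-1)^{b(W)}$ if $F=\delta(W)$ for some $W$ with $|W|<N/2$, and $\mathcal L_0(\chi_F):=0$ otherwise. The set $W$ is unique because $X_0$ is connected.

Call two edge sets of size less than $N/8$ equivalent if their symmetric difference is a cut. By expansion, the smaller shore of this cut has fewer than $N/4$ vertices. The symmetric difference of two such shores has fewer than $N/2$ vertices. So, for $F,F',F_0$ in one class,

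$$\mathcal L_0(\chi_F\chi_{F'})=\mathcal L_0(\chi_F\chi_{F_0})\,\mathcal L_0(\chi_{F'}\chi_{F_0}).$$

For $F,F'$ in different classes the left hand side is zero. The matrix of these values is therefore block diagonal with psd blocks of rank one. Hence $\mathcal L_0(\psi^2)\ge0$ when $\psi$ has degree less than $N/8$.

Let $s_v$ be the sum of the eight variables of $X_0$ at $v$. To evaluate $\mathcal L$, replace the variable of the $i$th loop at $v$ by the indicator function of $2i\le b_v-s_v$, and then apply $\mathcal L_0$. This multiplies degrees by at most 8, and $8m/640<N/8$, which gives (b).

The substitution turns $|d_z(v)-b_v|$ into $\frac12(1-(-1)^{b_v}\chi_{\delta(v)})$, on which $\mathcal L_0$ vanishes. As $\mathcal L_0(1)=1$, we obtain (a). Finally, the substituted function has $2^{4N}$ Fourier coefficients, each of absolute value at most $\max|\psi|$, which gives (c). □

Fix the absolute constants

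$$\lambda:=64^{1280},\qquad \Delta:=4\lambda^2,\qquad R:=7\Delta+6 .$$

Let $\Omega$ be the set of arrays $p=(p_1,\dots,p_m)$ with each $p_j\in\{0,\dots,R\}^\Delta$. We say that a pair $(p,q)\in\Omega^2$ *encodes* $z\in\{0,1\}^m$ if, for each $j$, there is a standard unit vector $u_j\in\mathbb Z^\Delta$ with

$$q_j-p_j-6z_ju_j\in\{0,1\}^\Delta .$$

Thus the bit $z_j$ is a jump of 6 in one coordinate, hidden among many jumps of 0 or 1.

**Proposition 2.** *Let $A_p,B_q$ $(p,q\in\Omega)$ be psd matrices of order $r$. Suppose that $\operatorname{tr}(A_pB_q)\le\mu$ for all $p,q$, and that $\operatorname{tr}(A_pB_q)=\varphi(z)$ whenever $(p,q)$ encodes $z$. Then $r\mu\ge2^m$.*

**Proof:** *Scaling* (cf. Briët et al., 2015). Restrict all matrices to the span of the ranges of the $A_p$. Let $\bar A$ maximize the determinant over the convex hull of the $A_p$; it is positive definite. Replace $A_p$ by $\bar A^{-1/2}A_p\bar A^{-1/2}$ and $B_q$ by $\bar A^{1/2}B_q\bar A^{1/2}$, so that $\bar A$ becomes $I$.

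The optimality of $I$ gives $\operatorname{tr}A_p\le r$. Since $I$ is a convex combination of the $A_p$, we also have $\operatorname{tr}B_q\le\mu$. Hence $\|A_p\|\le r$ and $\|B_q\|\le\mu$.

*Averaging.* For a finitely supported matrix-valued function $F$ on $(\mathbb Z^\Delta)^m$, put $\|F\|^2:=\sum_p\|F(p)\|^2$. For $a\in\{0,1\}$, let $(T_{j,a}F)(p)$ be the mean value of $F$ when $p_j$ is replaced by $p_j+\eta+6au$. Here $\eta\in\{0,1\}^\Delta$ and the standard unit vector $u$ are uniform and independent.

These operators preserve psd values and have norm at most one. At $\theta\in[-\pi,\pi]^\Delta$, the Fourier multiplier of $T_{j,0}-T_{j,1}$ has absolute value

$$\prod_{l=1}^\Delta\cos\frac{\theta_l}{2}\cdot\Big|1-\frac1\Delta\sum_{l=1}^\Delta e^{6\mathrm i\theta_l}\Big|\le e^{-\|\theta\|^2/8}\,\frac{6\|\theta\|}{\sqrt\Delta}\le\frac8{\sqrt\Delta}=\frac4\lambda .$$

By Plancherel's identity, $\|T_{j,0}-T_{j,1}\|\le4/\lambda$.

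*Square roots.* For psd matrices $P_0,P_1$ we have

$$\big\|(\sqrt{P_0}-\sqrt{P_1})^2\big\|\le\|P_0-P_1\| .\tag{2}$$

We recall the argument, which goes back to Powers and Størmer (1970). With $S=\sqrt{P_0}-\sqrt{P_1}$ and $W=\sqrt{P_0}+\sqrt{P_1}$, we have $P_0-P_1=\frac12(SW+WS)$. If $y$ is a unit eigenvector of $S$ with eigenvalue $s$, then $y^TWy\ge|s|$, and so $|y^T(P_0-P_1)y|\ge s^2$. Squaring and summing over an orthonormal eigenbasis gives (2).

Let $F_0(q):=B_q$ on $\Omega$, and $F_0:=0$ elsewhere. Given $F_{j-1}$, define pointwise

$$P_a:=T_{j,a}F_{j-1},\qquad Y_\pm:=\tfrac12\big(\sqrt{P_0}\pm\sqrt{P_1}\big),\qquad F_j:=\big[\,Y_+\ \ \sqrt\lambda\,Y_-\big]^T\big[\,Y_+\ \ \sqrt\lambda\,Y_-\big].$$

The values of $F_j$ are psd, and their order is twice that of $F_{j-1}$. At each point, $F_j$ has the same norm as

$$Y_+^2+\lambda Y_-^2=\tfrac12(P_0+P_1)+(\lambda-1)Y_-^2 .$$

So (2) gives

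$$\|F_j\|\le\|F_{j-1}\|+\tfrac\lambda4\|(T_{j,0}-T_{j,1})F_{j-1}\|\le2\|F_{j-1}\| .$$

There are $(R-6)^{m\Delta}$ arrays with all entries in $\{0,\dots,R-7\}$, and $((R+1)/(R-6))^\Delta\le4$. Since $\|F_m\|^2\le4^m\mu^2(R+1)^{m\Delta}$, one of these arrays satisfies $\|F_m(p)\|\le4^m\mu$. Fix this $p$.

*The test.* Let $v_a:=(1,(-1)^a\lambda^{-1/2})^T$. Then

$$(v_a\otimes I)^TF_j(v_a\otimes I)=(Y_++(-1)^aY_-)^2=T_{j,a}F_{j-1}.$$

By induction and linearity, the matrix $V_z:=v_{z_m}\otimes\dots\otimes v_{z_1}\otimes I$ satisfies

$$V_z^TF_m(p)V_z=(T_{m,z_m}\cdots T_{1,z_1}F_0)(p).$$

The right hand side is an average of matrices $B_q$ for which $q\in\Omega$ and $(p,q)$ encodes $z$. Divide $F_m(p)$ into blocks $F_m(p)_{J,J'}$ indexed by subsets $J,J'$ of $\{1,\dots,m\}$, and put $Q_{J,J'}:=\operatorname{tr}(A_pF_m(p)_{J,J'})$. Then

$$\varphi=\sum_{J,J'}\lambda^{-(|J|+|J'|)/2}\,Q_{J,J'}\,\chi_J\chi_{J'} .$$

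The matrix $Q$ is psd, because $A_p$ and $F_m(p)$ are, and its entries have absolute value at most $4^mr\mu$.

Now apply $\mathcal L$. The terms with $|J|,|J'|\le m/640$ form a sum of squares, so they contribute a non-negative amount. There are at most $4^m$ other terms, and in each the power of $\lambda$ is at most $64^{-m}$. Lemma 1 therefore yields

$$-1\ge-4^m\cdot64^{-m}\cdot4^mr\mu\cdot2^m=-2^{-m}r\mu .\qquad\square$$

### 3.2. The matching problem

The *blossom inequalities* of a graph are $2x(E(U))\le|U|-1$ for vertex sets $U$ of odd size. At a matching $M$ which covers $U$, the slack is $|M\cap\delta(U)|-1$. We want to realize the matrix of Proposition 2 by such slacks.

We first work with flows. From $p$ we build a flow, and from $q$ we build a cut together with a *guess* of the flow on each of its edges. When $q-p-6z$ is a 0-1 vector, $z_e$ equals $\lfloor q_e/6\rfloor-\lfloor p_e/6\rfloor$ unless a carry occurs. The flow will pass through every way of shifting the roundings at a vertex, and the cut will be placed at a shift for which no carry is possible.

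**Lemma 2.** *For each $d$ there is an integer $L$ with the following property. Let $H$ be a network of maximum degree at most $d$, and let $b\in\{0,\dots,R\}^{V(H)}$. Then there is a network $H'$ with at most $L|V(H)|$ edges, some of whose vertices of degree one are designated as outlets, and for all $p,q\in\{0,\dots,R\}^{E(H)}$ there are*

- *a flow $f_p$ in $H'$, with zero divergence except at outlets;*
- *a vertex set $S_q$ containing no outlet, and an integer vector $g_q$ indexed by $\delta(S_q)$.*

*All entries of $f_p$ and $g_q$ lie in $[-L,L]$, and*

$$\sum_{e\in\delta(S_q)}|f_p(e)-g_q(e)|=\sum_{v\in V(H)}|\operatorname{div}z(v)-b_v|\tag{3}$$

*whenever $z$ is a flow in $H$ with $q-p-6z\in\{0,1\}^{E(H)}$.*

**Proof:** Congruences in this proof are modulo 6. For an integer $w$, put

$$\alpha(w):=\lfloor w/6\rfloor,\qquad\gamma(w):=\lfloor(w+3)/6\rfloor,\qquad\beta(w):=\alpha(w)-\gamma(w).$$

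Between consecutive integers, $\alpha$ changes only at the residues $5,0$, and $\gamma$ only at the residues $2,3$. Moreover, $\beta(w)=0$ for $w\equiv0,1,2$ and $\beta(w)=-1$ for $w\equiv3,4,5$.

*The network.* Replace each edge $e$ of $H$ by two parallel copies of the same kind and direction, a *main* copy and a *side* copy. Replace each vertex $v$ of degree $k$ by a rectangular grid with $2k$ rows and $\ell=2\cdot6^k$ columns, drawn in a small disc. Attach the $2k$ copies at $v$ to the vertices of column 1 in their cyclic order, so that each $e\in\delta(v)$ has a main row and an adjacent side row.

A vertical edge between these two rows is a *rung* of $e$. Give each vertex of a side row a pendant *supply edge*, leading to an outlet. Also extend every row beyond column $\ell$ by one edge leading to an outlet.

For $1\le t\le\ell$, *gap* $t$ consists of the horizontal edges immediately after column $t$. Gap 0 consists of the attached copies. The new edges are ordinary and may be directed arbitrarily. We measure the flow on a horizontal edge in the *outward* direction, that is, towards and through gap 0.

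Choose *offsets* $o(t)\in\{0,\dots,5\}^{\delta(v)}$, for $t=0,\dots,\ell$, as follows. Put $o(0)=0$. List all $6^k$ vectors, beginning with 0, so that consecutive vectors differ by at most one in each coordinate. Let $o(1),\dots,o(\ell)$ be this list with each entry written twice. For odd $t$, columns $t$ and $t+1$ then have the same offset, and we call this pair of columns *station* $t$.

*The flow.* Put $\gamma(p_e)$ on the main copy of $e$ and $\beta(p_e)$ on its side copy. In the grid of $v$, consider an edge $e\in\delta(v)$, and write $\varepsilon=\varepsilon_{v,e}$ and $w_t=p_e+o_e(t)$.

- In gap $t$, send $\varepsilon\gamma(w_t)$ outward along the main row and $\varepsilon\beta(w_t)$ outward along the side row. For $t=0$ this agrees with the values on the copies.
- In column $t$, send $\varepsilon(\gamma(w_{t-1})-\gamma(w_t))$ along the rung from the side row to the main row.
- In column $t$, send $\varepsilon(\alpha(w_{t-1})-\alpha(w_t))$ along the supply edge into the side row.

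All other vertical edges carry zero. Since $\alpha=\beta+\gamma$, the divergence vanishes at every grid vertex.

Call station $t$ *open* if $p_e+o_e(t)\equiv2$ or $3$ for every $e\in\delta(v)$. At each open station, reroute the flow in gap $t$ so that all of it uses the top row, by means of the vertical edges in columns $t$ and $t+1$. The top edge of gap $t$ then carries

$$\sum_{e\in\delta(v)}\varepsilon_{v,e}\,\alpha(p_e+o_e(t)),\tag{4}$$

and the other edges of that gap carry zero. This defines $f_p$.

*The cut.* In the grid of $v$, let $\tau$ be the unique station with $q_e+o_e(\tau)\equiv3$ for all $e\in\delta(v)$. Call the vertex in column $t\le\tau$ of the side row of $e$ *excluded* if $q_e+o_e(t)\equiv5,0$ or $1$. Let $S_q$ consist of the vertices in columns $1,\dots,\tau$ of each grid, apart from the excluded ones.

Since $o(1)=0$, both ends of a side copy are excluded or neither is. So no edge of gap 0 belongs to $\delta(S_q)$. Four kinds of cut edge remain. For each we specify the guess, which depends only on $q$, and compare it with $f_p$ under the hypothesis of (3). This hypothesis gives $q_e+o_e(t)\equiv w_t$ or $w_t+1$.

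*Case One: a supply edge at a vertex of $S_q$.* The guess is zero. A non-zero flow would imply $w_t\equiv5$ or $0$, and the vertex would then be excluded. So the guess is correct.

*Case Two: a vertical edge at an excluded vertex.* The guess is zero. Here $w_t\equiv4,5,0$ or $1$. Hence the column belongs to no open station, and the rung at this vertex carries zero. Any other vertical edge at the vertex is not a rung, so it carries zero too.

*Case Three: an edge of a side row in gap $t$, where $1\le t<\tau$, with exactly one excluded end.* The guess is $\varepsilon\beta(q_e+o_e(t))$. The offsets of the two columns differ, so $t$ is even and this gap has not been rerouted. The residues of $q_e+o_e(t)$ and $q_e+o_e(t+1)$ form the pair $\{1,2\}$ or $\{4,5\}$. Since $\beta(w-1)=\beta(w)$ for $w\equiv1,2,4,5$, the guess is correct.

*Case Four: the edges of gap $\tau$.* The guess is

$$\sum_{e\in\delta(v)}\varepsilon_{v,e}\,\alpha(q_e+o_e(\tau))-b_v$$

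on the top edge and zero on the others. Station $\tau$ is open, so the zeros are correct. Since $q_e+o_e(\tau)\equiv3$, we have $\alpha(q_e+o_e(\tau))=\alpha(p_e+o_e(\tau))+z_e$. By (4), the guess on the top edge differs from the flow by $\operatorname{div}z(v)-b_v$.

Summing over $v$ gives (3). The size of each grid, and all flows and guesses, are bounded in terms of $d$ and the constant $R$. □

**Lemma 3.** *In the setting of Lemma 2, suppose that $\sum_vb_v$ is odd. Then there is a simple graph $G$ in the projective plane, with maximum degree three and $O_d(|V(H)|)$ vertices, such that:*

*(a) its vertices can be coloured black and white so that an edge crosses the seam once if its ends have the same colour, and avoids the seam otherwise;*

*(b) there are matchings $M_p$ and odd vertex sets $U_q$ such that, for all $p$ and $q$, $M_p$ covers $U_q$ and $|M_p\cap\delta(U_q)|$ equals the left hand side of (3).*

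**Proof:** Replace each edge $e$ of $H'$ by $2L$ disjoint parallel paths, called *links*. The ends of a link are black and are called *ports*; its inner vertices are white.

A link of an ordinary edge has two edges. It is *on* if the matching uses the edge at the tail, and *off* if it uses the edge at the head. A link of a twisted edge has three edges, and the middle one crosses the seam. It is on if the matching uses both outer edges, and off if it uses the middle edge.

In $M_p$, the first $L+f_p(e)$ links of $e$ are on and the others are off. Let $u$ be a vertex of $H'$ which is not an outlet, and put $h=L|\delta(u)|$. Of the $2h$ ports at $u$, exactly $h+\operatorname{div}f_p(u)=h$ are now covered.

To cover the others, replace $u$ by a directed grid with $2h$ rows and $h$ columns, whose arcs point right and down. Split each grid node into a white vertex receiving its entering arcs and a black vertex carrying its leaving arcs, and join the two by an edge. Join the ports, in their cyclic order, to the white vertices of the first column. Join the last black vertex of each column to a new white vertex, and forget all directions. This gadget is planar and properly coloured, and has maximum degree three. The ports at outlets are left as vertices of degree one.

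Suppose that the uncovered ports at $u$ are in rows $i_1>\dots>i_h$, with rows numbered downwards. Take the path which starts at the port in row $i_j$, runs right to column $j$, and then runs down to the new vertex of that column. These $h$ paths are vertex-disjoint. Add their edges to $M_p$, except for the edges inside split nodes. Add also the inside edges of the nodes lying on no path. Then $M_p$ is a matching which covers everything except some ports at outlets.

Let $U_q$ contain the gadgets and ports of all vertices of $S_q$, and all links between them. Next consider a link of an edge $e\in\delta(S_q)$, and let $y$ be its inner vertex next to the port in $U_q$. Put $y$ in $U_q$ if and only if $y$ would be matched to that port when the flow on $e$ is $g_q(e)$.

This link has exactly one edge in $\delta(U_q)$. That edge belongs to $M_p$ precisely when the state of the link differs from the guessed state. So the links of $e$ contribute $|f_p(e)-g_q(e)|$ to $|M_p\cap\delta(U_q)|$, as required.

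Finally, take $p=q$ and $z=0$ in (3). Then $|M_q\cap\delta(U_q)|=\sum_vb_v$ is odd. Since $M_q$ covers $U_q$, the set $U_q$ is odd. □

**Theorem 1.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there is a projective-planar graph $G$ with at most $n$ vertices, maximum degree three and no two vertex-disjoint odd cycles, which has the following property. If a convex set contains the incidence vectors of all matchings of $G$ and satisfies all blossom inequalities, then each of its semidefinite formulations has size at least $2^{c\sqrt n}$.*

**Proof:** Place the points $(i,j)$, $1\le i,j\le N$, symmetrically in the square, where $i$ is the column and $j$ is the row, counted upwards. For each edge $uv$ of $X$, including the loops, fix an order of its ends and consider the following walk:

- from $(u,u)$ up column $u$ to $(u,N)$;
- across the seam to $(N+1-u,1)$;
- up that column to row $v$, and along row $v$ to $(v,v)$.

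Draw $\Delta$ copies of each walk, using a new edge for every step. The step across the seam is twisted. The other steps are ordinary, and are directed along the walk towards the twisted step.

Walks meet only at the points $(i,j)$, so this gives a network $H$ on at most $N^2$ vertices. Each row and column is used by $O(\Delta)$ copies, so the degrees are bounded by an absolute constant. Give the point $(v,v)$ the value $b_v$ from Subsection 3.1, and give every other point the value zero.

A flow of one on every edge of one copy of the walk for $uv$ contributes one to the divergence at $(u,u)$, one at $(v,v)$, and zero elsewhere. Regard $p\in\Omega$ as a vector on $E(H)$ by giving the value $(p_j)_l$ to all edges of the $l$th copy of the $j$th walk, and do the same for $q$.

Suppose that $(p,q)$ encodes $z$. Let $\hat z$ be the flow which, for each $j$ with $z_j=1$, is one on the copy selected by $u_j$, and which is zero elsewhere. Then $q-p-6\hat z$ is a 0-1 vector. The divergence of $\hat z$ is $d_z(v)$ at $(v,v)$ and zero at all other points.

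Lemma 3 therefore gives a graph $G$ with $O(N^2)$ vertices in which

$$|M_p\cap\delta(U_q)|-1=\varphi(z)\qquad\text{whenever $(p,q)$ encodes $z$.}\tag{5}$$

For all $p$ and $q$, the left hand side is the slack of a blossom inequality and is at most $|V(G)|$. By Propositions 1 and 2, a formulation of size $r$ satisfies $(r+1)|V(G)|\ge2^{8N}$. Taking $N$ to be a small constant multiple of $\sqrt n$ gives the bound.

By Lemma 3(a), a cycle of $G$ is odd if and only if it is one-sided. Hence any two odd cycles share a vertex. □

The matchings $M_p$ are not perfect, and the uncovered vertices depend on $p$. This is why Theorem 1 does not conflict with the compact formulations of Barahona and Gerards.

### 3.3. The acyclic subdigraph problem

A Möbius ladder can be obtained from an odd cycle by expanding each vertex into a dicycle. We now apply the same operation to the whole graph of Theorem 1.

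**Theorem 2.** *There is a constant $c>0$ such that, for every sufficiently large $n$, there is a simple digraph $D$ embedded in the projective plane, with at most $n$ vertices and at most three arcs at each vertex, which has the following property. If a convex set contains $P_I(D)$ and satisfies all Möbius wall inequalities, then each of its semidefinite formulations has size at least $2^{c\sqrt n}$. In particular, this holds for $P_I(D)$ itself.*

**Proof:** Let $G$ be the graph constructed for Theorem 1. Subdivide each edge twice, and attach a *half-edge* (an edge with only one end) to each original vertex. Call the result $G'$. The colouring of Lemma 3(a) extends to $G'$, provided that the two new vertices of an edge crossing the seam are both placed before the crossing.

Each matching $M$ of $G$ determines a set $F(M)$ which meets every vertex of $G'$ exactly once. It consists of the outer thirds of the edges in $M$, the middle thirds of the other edges, and the half-edges at the uncovered vertices.

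Around each vertex of $G'$ of degree $k$, counting half-edges, draw a polygon with $2k$ sides. Note that $k\ge2$. The sides are alternately *bars*, one across each incident edge or half-edge, and *rims*. The polygons of two adjacent vertices share the bar of the edge between them, and polygons are otherwise disjoint. If the edge crosses the seam, its bar lies on the seam.

Direct the polygons of black vertices clockwise and those of white vertices anticlockwise, as seen in the square. Two polygons of opposite colours give the same direction to their common bar. So do two polygons of the same colour which meet across the seam, since crossing the seam reverses orientation. We obtain a simple digraph $D=(V,A)$ with $O(|V(G)|)$ vertices and at most three arcs at each vertex, in which every polygon is a directed face. We identify $F(M)$ with the corresponding set of bars.

We claim that $A\setminus F(M)$ is acyclic. Every rim leads from the head of a bar to the tail of a bar, so a dicycle alternates between bars and rims. A rim belonging to a subdivision vertex joins the two bars of that vertex, and one of these is in $F(M)$. Thus a dicycle avoiding $F(M)$ uses only rims belonging to original vertices. The polygons of the original vertices are pairwise disjoint, so the dicycle must be one of them. But each contains a bar of $F(M)$. This proves the claim.

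Let $x^p$ be the incidence vector of $A\setminus F(M_p)$. Let $\mathcal C_q$ consist of the polygons of the vertices in $U_q$ and of the subdivision vertices on $E(U_q)$. Then $|\mathcal C_q|$ is odd.

Each member of $\mathcal C_q$ contains exactly one bar of $F(M_p)$. Since $M_p$ covers $U_q$, the bars of $F(M_p)$ lying on exactly one member correspond to the edges of $M_p\cap\delta(U_q)$. Therefore

$$2\,|F(M_p)\cap A(\mathcal C_q)|=|\mathcal C_q|+|M_p\cap\delta(U_q)| .$$

It follows that twice the slack of (1) for $\mathcal C_q$ at $x^p$ is $|M_p\cap\delta(U_q)|-1$. The result now follows from (5) and Propositions 1 and 2, as before. □

The next observation, a standard use of tree decompositions, shows that the exponent is nearly best possible.

**Proposition 3.** *For each fixed surface and each simple $n$-vertex digraph $D$ embedded in it, $P_I(D)$ has a linear formulation of size $2^{O(\sqrt n\log n)}$.*

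**Proof:** The underlying graph has a tree decomposition with at most $n$ bags, each of size $O(\sqrt n)$ (Alon et al., 1990). For each bag, introduce a probability distribution on its linear orders. Require adjacent bags to induce the same distribution on the orders of their intersection. For each arc $(u,v)$, require $x_{uv}$ to lie between zero and the probability that $u$ precedes $v$ in a bag containing both.

Every acyclic arc set extends to a solution. Conversely, given a solution, we can sample orders along the tree so that adjacent bags always agree. Two linear orders which agree on their common elements have a common extension, so the sampled orders extend, bag by bag, to an order of $V$. Thus $x$ is non-negative and dominated by a point of $P_I(D)$. Since subsets of acyclic sets are acyclic, $x\in P_I(D)$. □

**Corollary 1.** *On every fixed non-orientable surface, the worst-case size of a smallest linear or semidefinite formulation of $P_I(D)$, over simple digraphs with at most $n$ vertices, lies between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$.*

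**Proof:** The digraph of Theorem 2 embeds in every non-orientable surface, since further crosscaps can be placed outside the polygons. The upper bound is Proposition 3. □

### 3.4. The linear ordering problem

The *linear ordering polytope* on $V$ is the convex hull of the incidence vectors of the acyclic tournaments on $V$. Every inequality (1) is valid for it.

**Theorem 3.** *Let $D=(V,A)$ be the digraph of Theorem 2. The same lower bound holds for every convex set which contains the linear ordering polytope on $V$ and satisfies the Möbius wall inequalities of $D$.*

**Proof:** Extend $A\setminus F(M_p)$ to a linear order. Each bar in $F(M_p)$ is the only arc removed from some polygon, so it points backwards in this order. The incidence vector of the order thus agrees with $x^p$ on $A$, and all the slacks are unchanged. □

## 4. Comparison of separation techniques

We now return to the three approaches compared by Letchford (2001). The Möbius wall inequalities present no difficulty for that of Caprara and Fischetti (1996). Apart from the bounds, each variable occurs in at most two of the inequalities from which they are derived, and this is one of their tractable cases. For completeness we give the reduction.

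**Proposition 4.** *Given an embedded digraph $D$ and a point $x^*\in P(D)$, the Möbius wall inequalities can be separated in polynomial time.*

**Proof:** Form a graph with a root and one node for each directed face. Join each such face $C$ to the root by an edge of capacity $|C|-1-x^*(C)$. For each arc $a$ lying on two directed faces, join them by an edge of capacity $1-x^*_a$. If $a$ lies on just one, join that face to the root instead.

The capacity of the cut around a set $\mathcal C$ of faces is

$$2\big(|A(\mathcal C)|-x^*(A(\mathcal C))\big)-|\mathcal C| .$$

For odd $|\mathcal C|$, this is less than one exactly when (1) is violated. A minimum odd cut can be found by the algorithm of Padberg and Rao (1982). □

The disjunctive approach behaves quite differently. A valid disjunction $\bigvee_j(C^jx\le d^j)$ yields all inequalities valid for the convex hull of the sets $\{x\in P(D):C^jx\le d^j\}$. By the *size* of a family of disjunctions we mean its total number of terms and inequalities.

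**Corollary 2.** *Let $D$ be the digraph of Theorem 2.*

*(a) If the cuts from a family of valid disjunctions imply all Möbius wall inequalities of $D$, then the family has size $2^{\Omega(\sqrt n)}$.*

*(b) Starting from $P(D)$, the procedure of Balas et al. (1993) and the operators $N$ and $N_+$ of Lovász and Schrijver (1991) need $\Omega(\sqrt n/\log n)$ rounds to imply these inequalities, even when every variable is used in each round.*

**Proof:** Recall that $P(D)$ has a compact formulation. The convex hull of a union of polytopes has a linear formulation whose size is at most the sum of the individual sizes plus the number of polytopes (Balas, 1998). Sizes also add under intersection. So a family of size $s$ gives a formulation of size $s\,n^{O(1)}$, which proves (a). Each round in (b) multiplies the size of a formulation by $O(n)$, so $k$ rounds give size $n^{O(k)}$. □

Finally, consider the approach of Borndörfer and Weismantel (2000). One chooses integer vectors $a^1,\dots,a^k$ and integers $r_j$ such that $a^jx\le r_j$ is valid for $P_I(D)$. The *conflict graph* has vertex set $\{1,\dots,k\}$, and $i$ and $j$ may be adjacent only if $(a^i+a^j)x\le r_i+r_j-1$ is valid. *Aggregated* inequalities are obtained by substituting $a^jx-r_j+1$ for the $j$th variable in a stable set inequality with non-negative coefficients.

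**Corollary 3.** *Let $D$ be the digraph of Theorem 2. Suppose that the inequalities of $P(D)$, together with the aggregated odd cycle, clique and orthonormal representation inequalities of a conflict graph, imply all Möbius wall inequalities. Then the conflict graph has $2^{\Omega(\sqrt n)}$ vertices.*

**Proof:** Let $K$ be the theta body of the conflict graph, intersected with its odd cycle inequalities. It contains all stable set vectors and satisfies all three classes of inequalities. It has a semidefinite formulation of size polynomial in $k$ (Grötschel et al., 1988; Yannakakis, 1991).

Consider the set of those $x\in P(D)$ for which some $y\in K$ satisfies $a^jx-r_j+1\le y_j$ for all $j$. This set satisfies the aggregated inequalities. It also contains $P_I(D)$: for an integer point $x$, the indices with $a^jx=r_j$ form a stable set, whose incidence vector serves as $y$. Now apply Theorem 2. □

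In Corollaries 2(a) and 3, the disjunctions or vectors may depend on the digraph in any way, but not on the point to be separated. Some such restriction is necessary. Every Möbius wall inequality is a split cut, and Proposition 4 finds a suitable disjunction once $x^*$ is known. In particular, the corollaries do not apply to procedures which choose their disjunctions after inspecting $x^*$, as in Theorem 6 of Letchford (2001).

## 5. Discussion and conclusions

The compact formulation of the planar ASP does not survive the addition of one crosscap. A ring of directed faces gives an inequality which follows from a single disjunction. A two-dimensional region of directed faces gives an inequality which is still easy to separate, but no fixed linear or semidefinite system of polynomial size captures all of them. For this class of cuts, the Caprara–Fischetti approach is therefore superpolynomially more efficient than any fixed family of disjunctions or any fixed conflict graph.

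Three questions are not settled here. The first concerns the torus and the other orientable surfaces of positive genus. On an orientable surface, the clockwise directed faces are pairwise arc-disjoint, and so are the anticlockwise ones. One of the two classes contains at least $(|\mathcal C|+1)/2$ members of $\mathcal C$, so (1) is already valid for $P(D)$. Our argument thus gives nothing on these surfaces, and a compact formulation may exist.

The second is the computational complexity of the ASP in the projective plane. Theorem 2 is no evidence of $\mathcal{NP}$-hardness, since it rests on a matching problem.

The third is the factor $\log n$ between the exponents in Corollary 1. The constants in our construction are also very large, and it would be useful to know how small a Möbius wall can be before a few rounds of disjunctive cuts cease to imply its inequality.
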